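\documentclass[pra,aps,twocolumn,nofootinbib]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof that Random Fourier Features Approximate Variational Quantum Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A variational quantum circuit (VQC) with Pauli encoding computes a Fourier series with exponentially many terms. Landman, Thabet, Dalyac, Mhiri and Kashefi showed that, when its coefficients are free and trained by ridge regression, a classical model built on a few sampled frequencies reproduces it uniformly. Their proof imports a uniform convergence theorem for Random Fourier Features (RFF). We give a short, self-contained proof in which the errors of the individual samples are multiplied instead of added. The product is a positive trigonometric polynomial of expectation one, so its maximum is bounded by counting its Fourier coefficients. No covering argument or derivative estimate is needed, and the only probabilistic inequality is Markov's. We recover the full theorem, with explicit constants and on all of $\R^d$. A variant lowers the dependence on the regularization from $\lambda^{-4}$ to $\lambda^{-2}$.
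\end{abstract}
\maketitle

\section*{Introduction}

Variational quantum circuits (VQCs) are among the most studied candidates for machine learning on small quantum computers. Their output is a Fourier series in the input data \cite{SSM}, which a classical computer could in principle fit directly \cite{SEM}. The obstacle is the size of the series: $L$ Pauli encoding gates on each of $d$ coordinates already produce $(2L+1)^d$ frequencies.

How many of these does a classical model need? The main theorem of Landman \emph{et al.} \cite[Theorem 1]{LTDMK} answers that, for fixed accuracy and regularization, about $d\log(dL)$ random ones suffice. The difficulty is that one sample must work for all inputs at once. The proofs we know handle this by covering the input domain with small balls, at one scale \cite{RR,SS} or at all scales \cite{SriSza}.

In this work, we use the fact that Pauli frequencies are integers. Let $k$ be the kernel of the model and $\omega_1,\dots,\omega_D$ the sampled frequencies. For small $t>0$, consider
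\begin{equation}
P(z)=\prod_{j=1}^D\Big(1+t\big[\cos(\omega_j^Tz)-k(z)\big]\Big).
\label{eq:idea}
\end{equation}
Wherever the sample overestimates $k(z)$ by a fixed amount, $P(z)$ is exponentially large in $D$. But $P$ is a positive trigonometric polynomial with at most $(2DL+1)^d$ terms, and $\E P(z)=1$, so its expected maximum is at most $(2DL+1)^d$. Comparing the exponential with the polynomial gives the number of samples.

Sections \ref{sec:vqc} and \ref{sec:rff} define the quantum model and its classical approximation. Section \ref{sec:main} reviews earlier work, states the results and discusses their scope. The entire proof of the main theorem is in Appendices \ref{app:ridge}, \ref{app:rff} and \ref{app:pauli}, and it relies on no result from the cited papers.

\section{Fourier Structure of Variational Quantum Circuits}
\label{sec:vqc}

\subsection{Definitions}

The training set consists of points $x_1,\dots,x_M\in\R^d$ and labels $\y=(y_1,\dots,y_M)\in\R^M$. We set $\sigma_y^2=\frac1M\sum_m y_m^2$ and assume $\sigma_y>0$, since otherwise both trained models below vanish. A \emph{quantum model} is a function
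\begin{equation}
f(x;\theta)=\langle0|U(x;\theta)^\dagger O\,U(x;\theta)|0\rangle,
\label{eq:model}
\end{equation}
where $O$ is an observable and $U$ is a circuit with parameters $\theta$. In \emph{Pauli encoding}, each coordinate $x^{(\ell)}$ of the input enters $U$ through $L\geq1$ gates $\exp(-ix^{(\ell)}\sigma/2)$, with $\sigma$ a Pauli matrix.

A \emph{trigonometric polynomial of degree at most $N$} is a linear combination of the functions $e^{i\nu^Tx}$, where $\nu$ ranges over the integer box $\llbracket-N,N\rrbracket^d$. We write $\norm{g}_\infty=\sup_{x\in\R^d}|g(x)|$. Logarithms are natural.

\subsection{Pauli Models are Trigonometric Polynomials}

Each coordinate appears in Eq.~\eqref{eq:model} through $2L$ factors with frequencies $\pm1/2$. The model is therefore a trigonometric polynomial with spectrum in $\Omega=\llbracket-L,L\rrbracket^d$ \cite{SSM}.

Let $p$ be a probability distribution on $\Omega$. The \emph{distinct sampling} strategy of \cite{LTDMK} takes $p$ uniform, either on $\Omega$ or on a set containing one frequency from each pair $\pm\omega$. Our results hold for every $p$. The associated feature map and kernel are
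\begin{gather}
\phi(x)=\begin{bmatrix}\sqrt{p(\omega)}\cos(\omega^Tx)\\ \sqrt{p(\omega)}\sin(\omega^Tx)\end{bmatrix}_{\omega\in\Omega},\\
\phi(x)^T\phi(x')=k(x-x'),\quad k(z)=\E_{\omega\sim p}\cos(\omega^Tz).
\end{gather}
As in \cite{LTDMK}, the VQC is given full freedom on its Fourier coefficients. Training it with regularization $\lambda>0$ then yields $f(x)=\w^T\phi(x)$, where $\w$ minimizes
\begin{equation}
\frac1M\sum_{m=1}^M\big(\w^T\phi(x_m)-y_m\big)^2+\lambda\norm{\w}_2^2 .
\label{eq:loss}
\end{equation}

\section{Random Fourier Features replace the kernel by a sample mean}
\label{sec:rff}

The RFF method \cite{RR} draws $D\geq1$ independent frequencies $\omega_1,\dots,\omega_D$ from $p$ and forms the features
\begin{equation}
\tilde\phi(x)=\frac1{\sqrt D}\begin{bmatrix}\cos(\omega_j^Tx)\\ \sin(\omega_j^Tx)\end{bmatrix}_{j\in\llbracket1,D\rrbracket}.
\end{equation}
The \emph{RFF model} $\tilde f$ is obtained by minimizing Eq.~\eqref{eq:loss} with $\tilde\phi$ in place of $\phi$, for the same data and the same $\lambda$. Its kernel and the kernel error are
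\begin{equation}
\tilde k(z)=\frac1D\sum_{j=1}^D\cos(\omega_j^Tz),\qquad \Delta=\tilde k-k .
\end{equation}
Both kernels are even and bounded by $1$ in absolute value. All probabilities refer to the draw of the frequencies, so all expectations are finite sums.

\section{RFF Guarantees for Approximating VQCs}
\label{sec:main}

\subsection{Related Work}

The proof in \cite{LTDMK} computes the second moment of the Pauli spectrum and inserts it into a bound of Sutherland and Schneider \cite{SS}. That bound has two parts. The first controls $\Delta$ uniformly by the method of Rahimi and Recht \cite{RR}. One bounds the covering numbers of the domain, applies Hoeffding's inequality on a net, estimates the random Lipschitz constant of $\Delta$, takes a union bound and optimizes the radius of the net. Sriperumbudur and Szab\'o \cite{SriSza} repair some technical points in the Lipschitz step. They also remove a logarithmic factor, using McDiarmid's inequality, symmetrization and Dudley's entropy bound. The product in Eq.~\eqref{eq:idea} replaces the whole of this first part, together with the moment computation.

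The second part is a short deterministic inequality that passes from kernels to predictions \cite[Proposition 9]{SS}, extending work of Cortes, Mohri and Talwalkar \cite{CMT}. We keep this step and prove the form we need in Theorem \ref{thm:krr}.

Other analyses of random features, classical \cite{RudRos,Wang} and quantum \cite{Sweke,Sahebi,Thabet}, bound the risk or a mean square error over a data distribution. Such bounds address a different question, as they do not control the error at every input.

Our ingredients are classical. Equation \eqref{eq:idea} is a centered, random form of a Riesz product \cite{Riesz}. Products of expectation one also underlie the betting approach to concentration \cite{WSR}, and quadratic factors like those of Appendix \ref{app:lambda} appear in \cite{Catoni}. The comparison between the maximum and the mean of a positive trigonometric polynomial is a crude form of an inequality of Fej\'er \cite{Fejer}. The closest argument is that of Salem and Zygmund \cite{SZ}, who bound a random trigonometric polynomial by integrating its exponential. They need Bernstein's derivative inequality to return from the integral to the maximum. Our product is itself a polynomial, which makes that step a matter of counting. We have not seen this combination used for RFF.

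\subsection{Number of Samples and Uniform Error}

\subsubsection{Pauli encoding}

The following statement contains Theorem 1 of \cite{LTDMK}, whose bound is Eq.~\eqref{eq:original}. It is proved in Appendix \ref{app:pauli}.

\begin{theorem}
\label{thm:main}
Let $f$ be the trained VQC model with $L$ Pauli encoding gates on each of $d$ coordinates, and let $\tilde f$ be the RFF model with $D$ samples. Let $\epsilon>0$, $0<\delta<1$ and
\begin{equation}
\eta=\frac{\lambda^2\epsilon}{(1+\lambda)\sigma_y}.
\end{equation}
Then $\norm{f-\tilde f}_\infty\leq\epsilon$ with probability at least $1-\delta$, provided that
\begin{equation}
D\geq\frac{32}{\eta^2}\left[d\log\frac{64dL}{\eta^2}+\log\frac2\delta\right].
\label{eq:main}
\end{equation}
In particular, on a compact domain $\X\subset\R^d$ of diameter $|\X|>0$, it suffices that
\begin{multline}
D\geq\frac{dC_1(1+\lambda)^2}{\lambda^4\epsilon^2}\bigg[\log(dL^2|\X|)\\
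+\log\frac{C_2(1+\lambda)}{\epsilon\lambda^2}-\log\delta\bigg],
\label{eq:original}
\end{multline}
with $C_1=64\sigma_y^2$ and $C_2=12\sigma_y/|\X|$.
\end{theorem}

As in the original statement, $C_1$ and $C_2$ depend only on $\sigma_y$ and $|\X|$. Equation \eqref{eq:main} says slightly more: the domain plays no role, and $\log(1/\delta)$ is not multiplied by $d$.

\subsubsection{Dependence on the regularization}

The factor $\lambda^{-4}$ is identified in \cite{LTDMK} as a practical weakness of the bound. Applying the product argument closer to the prediction error reduces it to $\lambda^{-2}$. This refinement is proved in Appendix \ref{app:lambda} and is not needed for Theorem \ref{thm:main}.

\begin{theorem}
\label{thm:lambda}
In the setting of Theorem \ref{thm:main}, we also have $\norm{f-\tilde f}_\infty\leq\epsilon$ with probability at least $1-\delta$ whenever
\begin{equation}
D\geq\frac{32\sigma_y^2}{\lambda^2\epsilon^2}\left[2d\log\frac{256dL\sigma_y^2}{\lambda^2\epsilon^2}+\log\frac2\delta\right].
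\label{eq:lambda}
\end{equation}
\end{theorem}

For uniform $p$, both theorems remain true if the frequencies are drawn without replacement (Appendix \ref{app:without}).

\subsection{Limitations of the Argument}

The assumption of free Fourier coefficients is inherited from \cite{LTDMK}. A constrained circuit can converge to a different function \cite{Sweke,Thabet}, about which we claim nothing. Our argument also uses a bounded integer spectrum, so it does not reprove the results of \cite{RR,SriSza} for general kernels.

A second theorem in \cite{LTDMK} concerns frequencies drawn from a grid of step $s$ in $[0,\omega_{\max}]^d$. After rescaling the inputs by $s$, our theorems apply with $L=\lceil\omega_{\max}/s\rceil$. They compare $\tilde f$ with the model trained on the whole grid. The further comparison made there, with the model trained on the circuit's own spectrum, fails under the training rule \eqref{eq:loss}. Take one Pauli gate, $d=\omega_{\max}=\lambda=1$, and the single data point $(x_1,y_1)=(0,1)$. Then $f=k/2$ and $f(2\pi)=1/2$. On the grid $\{0,1/N,\dots,1\}$ with $N\geq2$, the value $\tilde f(2\pi)=\tilde k(2\pi)/2$ tends almost surely to $1/(2N+2)$ as $D\to\infty$. The limiting error is at least $1/3$, however fine the grid.

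\section{Conclusion}

The uniform approximation of Pauli models by RFF follows from two elementary facts. Independent factors of mean one have a product of mean one, and the constant coefficient of a positive trigonometric polynomial dominates all the others. The same facts give a better dependence on $\lambda$. We leave open whether $\lambda^{-2}$ is the best possible power for distinct sampling.

\appendix

\section{Kernel form of Ridge Regression}
\label{app:ridge}

Let $\Phi$ be the matrix with rows $\phi(x_m)^T$, and set
\begin{equation}
K=\Phi\Phi^T,\quad A=K+M\lambda I,\quad k_x=\Phi\phi(x).
\end{equation}
Thus $K_{mn}=k(x_m-x_n)$ and $(k_x)_m=k(x-x_m)$. The minimizer of Eq.~\eqref{eq:loss} is the unique solution of $(\Phi^T\Phi+M\lambda I)\w=\Phi^T\y$, namely $\w=\Phi^TA^{-1}\y$. Using tildes for the same objects built from $\tilde\phi$, we obtain
\begin{equation}
f(x)=\y^TA^{-1}k_x,\qquad \tilde f(x)=\y^T\tilde A^{-1}\tilde k_x .
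\label{eq:dual}
\end{equation}
Since $K$ is positive semidefinite, every $v\in\R^M$ satisfies
\begin{equation}
\norm{A^{-1}v}_1\leq\sqrt M\,\norm{A^{-1}v}_2\leq\frac{\norm{v}_2}{\lambda\sqrt M},
\label{eq:inverse}
\end{equation}
and the same holds for $\tilde A$.

\section{Uniform bounds for Random Fourier Features}
\label{app:rff}

We first bound the error on the kernel. This is the step where our proof departs from earlier ones.

\begin{theorem}
\label{thm:kernel}
For $0<\eta\leq2$,
\begin{equation}
\PP\big(\norm{\Delta}_\infty>\eta\big)\leq2\,(2DL+1)^d\,e^{-D\eta^2/16}.
\label{eq:kernel}
\end{equation}
\end{theorem}

\begin{proof}
Write $\langle\cdot\rangle$ for the average over $z\in[0,2\pi]^d$. If $P\geq0$ is a trigonometric polynomial of degree at most $N$, each of its $(2N+1)^d$ coefficients $\langle P(z)e^{-i\nu^Tz}\rangle$ has modulus at most $\langle P\rangle$. Hence
\begin{equation}
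\max P\leq(2N+1)^d\,\langle P\rangle .
\label{eq:count}
\end{equation}
Set $u_j(z)=\frac\eta8\big[\cos(\omega_j^Tz)-k(z)\big]$ and
\begin{equation}
P_\pm(z)=\prod_{j=1}^D\big(1\pm u_j(z)\big).
\end{equation}
Since $|u_j|\leq\eta/4\leq1/2$, the $P_\pm$ are positive trigonometric polynomials of degree at most $DL$. For fixed $z$ the factors are independent with mean $1$, so $\E P_\pm(z)=1$. By Eq.~\eqref{eq:count},
\begin{equation}
\E\big[\max P_++\max P_-\big]\leq2\,(2DL+1)^d .
\label{eq:mean}
\end{equation}
On the other hand, $\log(1+u)\geq u-u^2$ for $|u|\leq1/2$, so
\begin{equation}
\log P_\pm(z)\geq\pm\frac{D\eta}{8}\Delta(z)-\frac{D\eta^2}{16}.
\end{equation}
If $|\Delta(z)|>\eta$ for some $z$, one of $P_\pm(z)$ therefore exceeds $e^{D\eta^2/16}$. Markov's inequality and Eq.~\eqref{eq:mean} give the claim.
\end{proof}

The passage from kernels to predictions is the following inequality of \cite{CMT,SS}.

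\begin{theorem}
\label{thm:krr}
For every choice of the sampled frequencies,
\begin{equation}
\norm{f-\tilde f}_\infty\leq\frac{(1+\lambda)\sigma_y}{\lambda^2}\,\norm{\Delta}_\infty .
\end{equation}
\end{theorem}

\begin{proof}
Fix $x$, and let $\beta=A^{-1}k_x$ and $r=\tilde k_x-\tilde A\beta$. By Eqs.~\eqref{eq:dual} and \eqref{eq:inverse},
\begin{equation}
|\tilde f(x)-f(x)|=|\y^T\tilde A^{-1}r|\leq\frac{\sigma_y}{\lambda}\max_n|r_n| .
\label{eq:residual}
\end{equation}
Subtracting $k_x-A\beta=0$ from $r$ gives
\begin{equation}
r_n=\Delta(x-x_n)-\sum_m\beta_m\,\Delta(x_m-x_n).
\label{eq:entries}
\end{equation}
As $\norm{k_x}_2\leq\sqrt M$, Eq.~\eqref{eq:inverse} yields $\norm{\beta}_1\leq1/\lambda$. Thus $|r_n|\leq(1+1/\lambda)\norm{\Delta}_\infty$.
\end{proof}

\section{Number of samples in the context of VQCs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:pauli}

By Theorem \ref{thm:krr}, it is enough that $\norm{\Delta}_\infty\leq\eta$. This always holds if $\eta>2$, so assume $\eta\leq2$. Then
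\begin{equation}
\begin{split}
2DL+1&\leq\frac{64dL}{\eta^2}\Big(1+\frac{D\eta^2}{32d}\Big)\\
&\leq\frac{64dL}{\eta^2}\,e^{D\eta^2/(32d)}.
\end{split}
\label{eq:solve}
\end{equation}
The right side of Eq.~\eqref{eq:kernel} is therefore at most $2(64dL/\eta^2)^de^{-D\eta^2/32}$, which is at most $\delta$ under Eq.~\eqref{eq:main}.

Finally, with the stated $C_1$ and $C_2$, the right side of Eq.~\eqref{eq:original} equals
\begin{equation}
\frac{64d}{\eta^2}\log\frac{12dL^2}{\eta\delta}\geq\frac{32d}{\eta^2}\left[\log\frac{64dL}{\eta^2}+\log\frac2\delta\right].
\end{equation}
So Eq.~\eqref{eq:original} implies Eq.~\eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:lambda}}
\label{app:lambda}

In this subsection $\eta=\lambda\epsilon/\sigma_y$. By Eq.~\eqref{eq:residual}, it is enough that $|r_n|\leq\eta$ for all $x$ and $n$. We apply the product argument to $r_n$ itself, after showing that it is an average of terms with variance at most $1$.

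Keep $\beta=\beta(x)=A^{-1}k_x$, which is not random, and let
\begin{equation}
\rho_\omega(x)=e^{i\omega^Tx}-\sum_m\beta_m(x)\,e^{i\omega^Tx_m}.
\end{equation}
Expanding the square, as in the usual computation of a kriging variance, and using $k_x=A\beta$ gives
\begin{equation}
\begin{split}
\E_{\omega\sim p}|\rho_\omega(x)|^2&=1-2\beta^Tk_x+\beta^TK\beta\\
&=1-\beta^TK\beta-2M\lambda\norm{\beta}_2^2 .
\end{split}
\end{equation}
Hence $\E|\rho_\omega(x)|^2\leq1$ and $M\lambda\norm{\beta}_2^2\leq1$. Together with Eq.~\eqref{eq:inverse}, this shows that
\begin{equation}
\norm{\beta}_1\leq\sqrt M\norm{\beta}_2\leq B:=\min\{\lambda^{-1},\lambda^{-1/2}\}.
\end{equation}
It follows that $|f(x)|=|\y^T\beta|\leq\sigma_yB$. The same reasoning, with the empirical distribution of the sample in place of $p$, gives $|\tilde f(x)|\leq\sigma_yB$. We may thus assume $\epsilon<2\sigma_yB$, that is, $\eta<2\lambda B$. As $\lambda B\leq1$ and $\lambda B^2\leq1$, we then have
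\begin{equation}
\eta\leq2,\qquad \eta(1+B)\leq4 .
\label{eq:small}
\end{equation}

For $(x,x')\in\R^{2d}$ define
\begin{gather}
Y_\omega(x,x')=\mathrm{Re}\big[\rho_\omega(x)\,e^{-i\omega^Tx'}\big],\\
u_j=\frac\eta8\big[Y_{\omega_j}-\E_{\omega\sim p}Y_\omega\big].
\end{gather}
Each $\beta_m(x)$ is a linear combination of translates of $k$, so $u_j$ is a trigonometric polynomial of degree at most $L$ in $2d$ variables. At every point, $\E u_j=0$ and $\E u_j^2\leq\eta^2/64$. Moreover $|Y_\omega|\leq1+B$, so $|u_j|\leq1$ by Eq.~\eqref{eq:small}. Equation \eqref{eq:entries} now reads
\begin{equation}
\sum_{j=1}^Du_j(x,x_n)=\frac{D\eta}{8}\,r_n .
\end{equation}
Since $e^u\leq1+u+u^2$ for $|u|\leq1$,
\begin{equation}
Q_\pm:=\prod_{j=1}^D\big(1\pm u_j+u_j^2\big)\geq\exp\Big(\pm\sum_{j=1}^Du_j\Big).
\end{equation}
The $Q_\pm$ are positive, have degree at most $2DL$, and satisfy $\E Q_\pm\leq e^{D\eta^2/64}$ at every point. If $|r_n|>\eta$ for some $x$ and $n$, one of $Q_\pm(x,x_n)$ exceeds $e^{D\eta^2/8}$. By Eq.~\eqref{eq:count} in $2d$ variables and Markov's inequality, this has probability at most
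\begin{equation}
2\,(4DL+1)^{2d}\,e^{-7D\eta^2/64}.
\end{equation}
This is at most the right side of Eq.~\eqref{eq:kernel} with $(d,L)$ replaced by $(2d,2L)$. Making the same replacement in Eq.~\eqref{eq:solve} shows that it is at most $\delta$ under Eq.~\eqref{eq:lambda}. \qed

\subsection{Sampling without replacement}
\label{app:without}

Independence was used only to bound $\E P_\pm$ and $\E Q_\pm$ from above at a fixed point. Each of these has the form $\E\prod_ja(\omega_j)$ with $a\geq0$. Maclaurin's inequality \cite{HLP} states that, for a finite list of nonnegative numbers, the average of the products over all subsets of size $D$ is at most the $D$th power of the mean of the list. For uniform $p$, sampling without replacement from its support therefore gives
\begin{equation}
\E\prod_{j=1}^Da(\omega_j)\leq\big(\E_{\omega\sim p}\,a(\omega)\big)^D .
\end{equation}
The rest of both proofs is unchanged.

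\end{document}
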